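# Solving almost linear complementarity problems with a P-matrix by at most ⌊n/2⌋ + 1 reduced systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zeng solve the almost linear complementarity problem of order $n$ with an M-matrix by at most $n$ reduced systems of nonlinear equations. We show that $\lfloor n/2\rfloor+1$ such systems suffice for every P-matrix and every continuous nondecreasing diagonal nonlinearity, provided the nonlinearity may also be evaluated between the systems. The number of evaluations is bounded in advance, and it is polynomial in the encoding length when the matrix and the residual at the obstacle are integral. For such data the additional arithmetic can also be kept polynomial if the matrix is positive definite or an H-matrix with positive diagonal. For $n\ne2,4$, no deterministic algorithm with a bounded number of evaluations has a smaller worst-case number of systems, even for M-matrices. The upper bound extends to mixed and two-sided problems. For H-matrices with positive diagonal we also give an algorithm that needs at most $n$ systems and no additional evaluations.

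**MSC:** 90C33; 65H10; 90C60

**Keywords:** almost linear complementarity problem; finite algorithms; P-matrix; H-matrix; lower bound

## 1 Introduction

Let $F(x)=Ax+\Psi(x)$, where $A\in R^{n\times n}$, $\Psi(x)=(\Psi_i(x_i))$, and each $\Psi_i:R\to R$ is continuous and nondecreasing. Given $\phi\in R^n$, the almost linear complementarity problem asks for an $x$ with
$$x\ge\phi,\qquad F(x)\ge0,\qquad (x-\phi)^TF(x)=0. \tag{1.1}$$
Discretized obstacle problems with nonlinear source terms have this form. Finite algorithms for (1.1) rely on the exact solution of *reduced systems*
$$A_{SS}y+\Psi_S(y)=c,\qquad \emptyset\ne S\subset N:=\{1,\dots,n\},\quad c\in R^S. \tag{1.2}$$
Xu and Zeng [1, Theorem 3.1] proved that at most $n$ of these are needed if $A$ is a nonsingular M-matrix and $\Psi$ is differentiable. Their theory does not cover the positive definite matrices of their third test problem.

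Bounds of this type go back to Chandrasekaran [2] for linear problems and to Tamir [3] for Z-functions. For linear problems, Pang and Chandrasekaran [4] obtained a linear number of pivots for a larger class that includes H-matrices with positive diagonal. For the almost linear problem, another finite algorithm is given in [5], and enclosures for H-matrices are given in [6]. Iterative methods can be made finite by identifying the active set near the solution, as in [7], but the accuracy needed depends on the solution. Recent work studies the growth of active set iteration counts [8], and gives faster interior point methods for linear problems with symmetric M-matrices [9] and with sufficient matrices [10].

In this paper we ask for which matrices a linear number of reduced systems suffices, and how small that number can be. Besides reduced systems we allow *evaluations*, each returning one value $\Psi_i(s)$. Their number must be bounded in terms of $A$ and $F(\phi)$ alone. We assume neither nondegeneracy nor a Lipschitz condition. The results are as follows.

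* For every P-matrix (a matrix with positive principal minors), $\lfloor n/2\rfloor+1$ reduced systems suffice (Theorem 3.1). These are exactly the matrices for which (1.1) always has a unique solution.
* If $A$ and $F(\phi)$ are integral, polynomially many evaluations suffice. If moreover $A$ is positive definite or an H-matrix with positive diagonal, in particular an M-matrix, all work outside the reduced systems can be kept polynomial (Corollary 3.1).
* For $n\ne2,4$, the number $\lfloor n/2\rfloor+1$ is optimal for deterministic algorithms in this model, already for M-matrices and smooth $\Psi$ (Theorem 5.1).
* For H-matrices with positive diagonal, $n$ systems suffice with no evaluations, even with two obstacles (Theorem 4.2).

To our knowledge, neither a linear bound for all P-matrices nor the sharp bound for M-matrices was known. We do not claim polynomial arithmetic cost for general P-matrices, which is open even in the linear case [10].

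Fixing a variable by means of an approximate solution and a proximity estimate is the method of Tardos [11]. Végh [12] combined it with an oracle for nonlinear equations in separable convex flow problems. The saving of a factor two comes from a second measure of progress: each unsuccessful system reveals a contact index and also raises the dimension of an affine set supported on the noncontact indices. One of our approximation procedures discards candidates from an exponentially long list, an idea used for other fixed point problems in [13, 14].

Section 2 contains a reformulation and the approximation procedures. The algorithm is analyzed in Section 3 and extended in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Some preliminaries

Throughout, $A$ is a P-matrix, M-matrices are nonsingular, and positive definite matrices need not be symmetric. We call $A$ an $H_+$-matrix if some $v>0$ satisfies
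$$a_{ii}v_i>\sum_{j\ne i}|a_{ij}|v_j\qquad(i\in N). \tag{2.1}$$
These are the H-matrices with positive diagonal. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Real arithmetic, including comparisons and square roots, is exact.

After a translation, which costs $n$ evaluations, we may assume that
$$\phi=0,\qquad F(x)=w(x)+\psi(x),\qquad w(x)=Ax+q,\qquad\psi(0)=0.$$
Here $q$ is the original vector $F(\phi)$, and $\psi_i(s)=\Psi_i(\phi_i+s)-\Psi_i(\phi_i)$.

Let $\Delta$ be diagonal with entries in $[0,1]$. The determinant of $I-\Delta+A\Delta$ is affine in each entry of $\Delta$. It is therefore a convex combination of the principal minors of $A$, the empty minor being $1$, and so it is positive. Put
$$\alpha=1+\|A\|,\qquad \gamma=\max_\Delta\|(I-\Delta+A\Delta)^{-1}\|,\qquad \lambda=\max_B\|B^{-1}\|,$$
where $B$ runs over the nonsingular square submatrices of $A$. Fix any number
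$$\kappa\ge\alpha\max\{\gamma,\lambda\}.$$
Cramer's rule provides one in terms of the minors of $A$. Since $\gamma\ge\max\{1,\|A^{-1}\|\}$, we have $\kappa\ge\max\{2,\alpha,\gamma\}$.

Call a diagonal mapping $p$ *admissible* if each $p_i$ is nondecreasing and 1-Lipschitz. We use the standard reformulation of normal map type,
$$G_p(z)=z+(A-I)p(z)+q.$$

**Lemma 2.1** *If $p$ is admissible, then*
$$\gamma^{-1}\|z-z'\|\le\|G_p(z)-G_p(z')\|\le\alpha\|z-z'\|, \tag{2.2}$$
*and $G_p$ has a unique zero $z_p$. If $p'$ is also admissible, then*
$$\|z_p-z_{p'}\|\le\kappa\|p(z_p)-p'(z_p)\|. \tag{2.3}$$

*Proof* We have $p(z)-p(z')=\Delta(z-z')$ for some $\Delta$ as above, which gives (2.2). Thus $G_p$ is injective and has closed range. The range is open by invariance of domain, so it is $R^n$. Finally, (2.3) follows from (2.2) and $G_{p'}(z_p)=(A-I)(p'-p)(z_p)$. □

Let $r_i$ be the inverse of $s\mapsto s+\psi_i(s)$. It is strictly increasing and 1-Lipschitz, and $r_i(0)=0$. Lemma 2.1, applied to $A_{SS}$ and $r_S$, shows that every reduced system has a unique solution. Define
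$$p^*_i(s)=\max\{r_i(s),0\},\qquad z^*=z_{p^*}.$$

**Lemma 2.2** *Problem (1.1) has the unique solution $x^*=p^*(z^*)$, and $z^*=x^*-w(x^*)$. Moreover,*
$$z_i^*>0\iff x_i^*>0,\qquad z_i^*<0\iff F_i(x^*)>0,\qquad |z_i^*|=x_i^*+|w_i(x^*)|.$$

*Proof* For any $x$, put $z=x-w(x)$, so that $z_i=x_i+\psi_i(x_i)-F_i(x)$. Then $x_i=p_i^*(z_i)$ if and only if either $x_i>0$ and $F_i(x)=0$, or $x_i=0$ and $F_i(x)\ge0$. Hence the solutions correspond to the zeros of $G_{p^*}$. In the first case $z_i=x_i+\psi_i(x_i)$ and $w_i(x)=-\psi_i(x_i)\le 0$. In the second case $z_i=-w_i(x)=-F_i(x)$. The remaining assertions follow. □

Conversely, unique solvability for all constant $\Psi$ forces $A$ to be a P-matrix [15, Theorem 3.3.7].

A *test* for $p$ decides whether $p_i(s)\ge a$ for given $i,s,a$. A test for $p^*$ costs at most one evaluation, because $p_i^*(s)\ge a$ if and only if $a\le0$ or $a+\psi_i(a)\le s$.

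The next lemma gives three ways to approximate $z_p$. Part (b) is a smoothing Newton method, and part (c) follows the use of ellipsoids for fixed points in [16].

**Lemma 2.3** *Let $p$ be admissible. Suppose that $z^0,x^0$ and $0<\eta\le R$ are given with*
$$\|z^0-z_p\|\le R,\qquad\|p(z^0)-x^0\|\le R,$$
*and put $L=\log_2(\kappa R/\eta)$. A vector $\tilde z$ with $\|\tilde z-z_p\|\le\eta$ can be computed in each of the following ways:*

*(a) with $O(n^2L)$ tests and finitely many arithmetic operations;*

*(b) with $O(\kappa^2L)$ Newton steps, each using one linear system and $O(nL)$ tests;*

*(c) if $A$ is positive definite, with a number of tests and arithmetic operations polynomial in $n$ and $L$.*

*Proof* Replacing $p$ by $p(\cdot+z^0)-x^0$ and changing $q$ accordingly, we may assume $z^0=x^0=0$.

For $h>0$, let $p_i^h$ be the piecewise linear interpolant of the values $h\lfloor p_i(kh)/h\rfloor$ at the points $kh$, $k\in\mathbb Z$. Its slopes are $0$ or $1$, and $|p_i^h-p_i|\le2h$. Since $|p_i(s)|\le R+|s|$, bisection finds $p_i^h(s)$ with $O(\log(2+(R+|s|)/h))$ tests.

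In (a) and (c) we take $h=\eta/(4\kappa)$ and write $\hat z=z_{p^h}$. By (2.3), $\|\hat z-z_p\|\le\eta/2$, and so $\|\hat z\|\le2R$.

(a) Put $b(a)=-Aa-q$ and $\hat a=p^h(\hat z)$. Then $b(\hat a)=\hat z-\hat a$, $\|\hat a\|\le4R$ and $\|b(\hat a)\|\le6R$. The point $(\hat a_i,b_i(\hat a))$ lies on the staircase
$$\Gamma_i=\{(p_i^h(s),\,s-p_i^h(s)):s\in R\}.$$
Both coordinates are nondecreasing along $\Gamma_i$, and at each point at least one of them belongs to $h\mathbb Z$.

Call $a$ a *candidate* if, for every $i$, one of $a_i$ and $b_i(a)$ belongs to $h\mathbb Z\cap[-6R,6R]$. Prescribing one of these two numbers for every $i$ determines $a$, because the principal submatrices of $A$ are nonsingular. Hence there are at most $(24R/h+2)^n=2^{O(nL)}$ candidates. They can be listed without tests, and $\hat a$ is one of them. It suffices to show that, if $M\ge2$ candidates remain, four tests discard at least $M/(4n)$ of them without discarding $\hat a$.

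Call two points of the plane *discordant* if one is strictly to the left of and strictly above the other. For a P-matrix and $y\ne0$, some $i$ has $y_i(Ay)_i>0$ [15, Theorem 3.3.4]. Thus, for any two candidates, the points $(a_i,b_i(a))$ are discordant for some $i$. Fix an $i$ with at least $M(M-1)/(2n)$ discordant pairs.

Order the candidates lexicographically by $(a_i,b_i)$, and also by $(b_i,a_i)$, breaking remaining ties in the same way. Let $\pi$ send the first rank to the second. Its inversions are exactly the discordant pairs.

The number of inversions is at most $\sum_j|\pi(j)-j|$, an inequality of Diaconis and Graham [17]. Indeed, an inversion $j<j'$ satisfies $j<j'\le\pi(j)$ or $\pi(j')<\pi(j)<j'$, and it can be charged to $j$ or to $j'$, respectively. Now let
$$X_k=\{j\le k:\pi(j)>k\},\qquad Y_k=\{j>k:\pi(j)\le k\}.$$
Then $|X_k|=|Y_k|$ and $\sum_j|\pi(j)-j|=2\sum_{k=1}^{M-1}|X_k|$. So $|X_k|\ge M/(4n)$ for some $k$.

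Every point of $X_k$ is strictly to the left of and above every point of $Y_k$. Choose $(\xi,\zeta)$ strictly between the two groups in both coordinates, and put $s=\xi+\zeta$. The staircase contains $(\xi+e,\zeta-e)$, where $e=p_i^h(s)-\xi$. If $e\ge0$, this point is discordant with all of $X_k$, and we discard $X_k$. Otherwise we discard $Y_k$.

To decide which case holds, let $\mu h\le s<(\mu+1)h$ and $\nu h\le\xi<(\nu+1)h$ with integers $\mu,\nu$. Test $p_i(\mu h)$ against $(\nu-1)h$, $\nu h$ and $(\nu+1)h$. This determines either the sign of $e$ or the value $p_i^h(\mu h)$. In the latter case one more test gives $p_i^h((\mu+1)h)$, and hence $e$.

After $O(n^2L)$ tests only $\hat a$ remains, and we return $\hat z=\hat a+b(\hat a)$.

(b) Suppose that $\|G_p(z)\|\le\rho$. Take $h=\rho/(24\alpha)$ and $\tilde p_i(s)=h^{-1}\int_s^{s+h}p_i^h$, which is computed from three grid values. Its derivative lies in $[0,1]$ and is $1/h$-Lipschitz. Since $|\tilde p_i-p_i|\le3h$, we have $\|G_{\tilde p}-G_p\|\le\rho/8$ everywhere. In particular $g:=\|G_{\tilde p}(z)\|\le2\rho$.

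For $\theta=1/(48\kappa^2)$, the step $d=-\theta G_{\tilde p}'(z)^{-1}G_{\tilde p}(z)$ gives
$$\|G_{\tilde p}(z+d)\|\le(1-\theta)g+\frac{\alpha(\theta\gamma g)^2}{2h}\le(1-\theta/2)g.$$
After $O(\kappa^2)$ steps we have $g\le\rho/4$, and so $\|G_p(z)\|\le\rho/2$.

Start from $z=0$ and $\rho=\alpha R$, and halve $\rho$ in this way until $\rho\le\eta/\kappa$. This takes $O(L)$ stages, and then $\|z-z_p\|\le\eta$ by (2.2). Throughout, $\|z\|\le(1+3\kappa)R$ and $h\ge\eta/(24\kappa^2)$, so each step uses $O(nL)$ tests.

(c) Write $H=(I+A)^{-1}G_{p^h}=(\mathrm{id}-T)/2$, where
$$T(z)=(I+A)^{-1}(I-A)(2p^h(z)-z)-2(I+A)^{-1}q.$$
Both $2p^h-\mathrm{id}$ and $(I+A)^{-1}(I-A)$ are nonexpansive in the Euclidean norm. Since $T(\hat z)=\hat z$, it follows that
$$H(z)^T(z-\hat z)\ge\|H(z)\|_2^2.$$
Let $\varepsilon=\eta/(2\kappa)$. If $\|H(z)\|_2\le\varepsilon$, then $\|z-\hat z\|\le\eta/2$ by (2.2), and we return $z$. Otherwise the halfspace $\{y:H(z)^T(y-z)\le0\}$ contains the Euclidean ball of radius $\varepsilon$ about $\hat z$.

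That ball lies in the ball of radius $3nR$ about $0$. Run the central cut ellipsoid method from the larger ball, cutting off any center outside it by the ball constraint. Each cut multiplies the volume by at most $\exp(-1/(2n+2))$. So the method returns within $O(n^2(L+\log n))$ cuts, each of polynomial cost. □

## 3 A finite algorithm for problem (1.1)

If $q\ge0$, then $x^*=0$. We exclude this case from now on. Fix $\delta\in(0,\|q\|]$ that does not exceed any nonzero number of the form
$$\operatorname{dist}(q_D,\operatorname{range}A_{DU}),\qquad U,D\subset N,\quad U\cap D=\emptyset.$$
The range is $\{0\}$ if $U$ is empty. Such a $\delta$ depends only on $A$ and $q$.

The algorithm keeps a partition of $N$ into a set $U$ of known noncontact indices, a set $J$ of known contact indices, and a set $D$ of undecided indices. To *refine* the partition with data $(z^0,x^0,R,\eta)$, compute $\tilde z$ by Lemma 2.3 with $p=p^*$. Then move each $i\in D$ to $U$ if $\tilde z_i>\eta$, and to $J$ if $\tilde z_i<-\eta$. After every refinement,
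$$z_U^*>0,\qquad z_J^*<0,\qquad\|z_D^*\|\le2\eta. \tag{3.1}$$
The norm of an empty vector is $0$. For $S\subset N$ we put
$$t_S(z)=\max\Big\{0,\ \max_{i\in S}(-z_i),\ \max_{i\notin S}z_i\Big\}.$$

**Algorithm 3.1** Start with $U=J=\emptyset$ and $D=N$.

*Step 0:* Refine with data $(0,\,0,\,\kappa\|q\|,\,\delta/(4\kappa))$.

*Step 1:* Put $S=U\cup D$ and $x_J=0$, and solve $A_{SS}x_S+\psi_S(x_S)=-q_S$.

*Step 2:* Put $z=x-w(x)$ and $t=t_S(z)$. If $t=0$, return $x$.

*Step 3:* Refine with data $(z,\,x,\,\kappa t,\,t/(16\kappa^3))$ and return to Step 1.

The data in Step 0 satisfy the hypotheses of Lemma 2.3, because $p^*(0)=0$ and $G_{p^*}(0)=q$. The set $S$ is never empty, since $J=N$ would imply $q>0$. The next lemma justifies Steps 2 and 3.

**Lemma 3.1** *In Step 2 we have $\|p^*(z)-x\|\le t$ and $\|z-z^*\|\le\kappa t$. If $t=0$, then $x=x^*$. If $t>0$, then some $i\in D$ has $z_i^*\le-t/(2\kappa)$.*

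*Proof* Let $p_i^S=r_i$ for $i\in S$ and $p_i^S=0$ otherwise. Then $p^S(z)=x$ and $G_{p^S}(z)=0$. For every $y$ we have $\|p^*(y)-p^S(y)\|\le t_S(y)$. Applying (2.3) in both orders gives
$$\|z-z^*\|\le\kappa\min\{t,\,t_S(z^*)\}.$$
This proves all assertions but the last. Since $t_S$ is 1-Lipschitz,
$$t\le(1+\kappa)t_S(z^*)\le2\kappa\, t_S(z^*).$$
By (3.1), only indices of $D$ can contribute a positive term to $t_S(z^*)$. □

Thus every unsuccessful system reveals a contact index. To obtain the second measure of progress, consider the affine set
$$\mathcal M(U,D)=\{y\in R^n:\ y_i=0\ \text{for } i\notin U,\quad w_D(y)=0\}.$$
At its points, all undecided indices are degenerate. A refinement can only enlarge this set.

**Lemma 3.2** *After Step 0 and after every later refinement, $\mathcal M(U,D)$ is nonempty and*
$$\kappa^{-1}\|z_D^*\|\le\operatorname{dist}(x^*,\mathcal M(U,D))\le2\kappa\|z_D^*\|. \tag{3.2}$$

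*Proof* Let $\bar x$ agree with $x^*$ on $U$ and vanish elsewhere. Since $x_J^*=0$, Lemma 2.2 gives
$$\|x^*-\bar x\|\le\|z_D^*\|,\qquad\|w_D(\bar x)\|\le\alpha\|z_D^*\|.$$
Here $w_D(\bar x)=q_D+A_{DU}x_U^*$. After Step 0 its norm is at most $\delta/2$, by (3.1). The choice of $\delta$ then forces $q_D\in\operatorname{range}A_{DU}$. Hence $\mathcal M(U,D)$ is nonempty, and it remains so.

Whenever this set is nonempty, $w_D(\bar x)$ lies in the range of $A_{DU}$. Using a nonsingular submatrix of $A_{DU}$ of maximal order, we obtain a vector $u$ supported on $U$ with
$$(Au)_D=w_D(\bar x),\qquad\|u\|\le\lambda\|w_D(\bar x)\|\le\kappa\|z_D^*\|.$$
If the rank is zero, take $u=0$. Then $\bar x-u\in\mathcal M(U,D)$, which gives the upper bound.

For every $y\in\mathcal M(U,D)$ we have $z_D^*=((I-A)(x^*-y))_D$. This gives the lower bound. □

Let $n_+$ be the number of indices at which $x^*$ is strictly above the obstacle, and let $n_-$ be the number with $F_i(x^*)>0$.

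**Theorem 3.1** *Let $A$ be a P-matrix and let the functions $\Psi_i$ be continuous and nondecreasing. Then Algorithm 3.1 returns the exact solution of (1.1) after at most*
$$1+\min\{n_+,n_-\}\le\lfloor n/2\rfloor+1$$
*reduced systems, whose dimensions strictly decrease. If procedure (a) of Lemma 2.3 is used, the total number of evaluations is*
$$O\big(n^3\log\kappa+n^2\log(\|q\|/\delta)\big).$$

*Proof* Consider one execution of Step 3, and put $\eta=t/(16\kappa^3)$. The index given by Lemma 3.1 has $z_i^*<-2\eta$, so it moves to $J$. Thus $J$ grows and $S$ shrinks.

Before this step, Lemma 3.1 and (3.2) give
$$\operatorname{dist}(x^*,\mathcal M(U,D))\ge\frac{t}{2\kappa^2}.$$
After it, (3.1) and (3.2) give
$$\operatorname{dist}(x^*,\mathcal M(U,D))\le4\kappa\eta=\frac{t}{4\kappa^2}.$$
So the nonempty affine set $\mathcal M(U,D)$ has grown strictly, and its dimension has increased.

At the $k$th execution of Step 1 we therefore have
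$$k-1\le|J|\le n_-,\qquad k-1\le\dim\mathcal M(U,D)\le|U|\le n_+.$$
As $n_++n_-\le n$, this proves the bound on the number of systems. The output is $x^*$ by Lemma 3.1.

Lemma 2.3 is used once with $L=\log_2(4\kappa^3\|q\|/\delta)$, and at most $n/2$ times with $L=\log_2(16\kappa^5)$. Adding the costs gives the bound on evaluations. □

**Corollary 3.1** *Suppose in addition that $A$ and $q=F(\phi)$ are integral. Then $\lfloor n/2\rfloor+1$ reduced systems and $O(n^4\log\alpha+n^2\log\|q\|)$ evaluations suffice. If $A$ is positive definite or an $H_+$-matrix, the same bound on systems can be achieved with a number of evaluations and additional arithmetic operations polynomial in the encoding length of $(A,q)$.*

*Proof* All determinants $\det(I-\Delta+A\Delta)$, and all nonzero minors of $A$, have absolute value at least $1$. The relevant cofactors are at most $\alpha^{n-1}$ in absolute value. So we may take $\kappa=n\alpha^n$.

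Suppose $q_D\notin\operatorname{range}A_{DU}$. Expand a nonzero minor of maximal order of $(A_{DU},q_D)$ along its last column. This gives an integral vector $c$ with $c^TA_{DU}=0$, $|c^Tq_D|\ge1$ and $\|c\|_1\le n\alpha^{n-1}$. So we may take $\delta=1/\kappa$. This proves the first assertion, and Lemma 2.3(c) settles the positive definite case.

If $A$ is an $H_+$-matrix, let $\bar A$ have diagonal entries $a_{ii}$ and off-diagonal entries $-|a_{ij}|$. It is an M-matrix, so $v=\bar A^{-1}\mathbf 1$ and $u=\bar A^{-T}\mathbf 1$ are positive. The matrix $\operatorname{diag}(u)A\operatorname{diag}(v)$ has positive diagonal and is strictly diagonally dominant by rows and by columns. It is therefore positive definite. By congruence, so is $WA$ for $W=\operatorname{diag}(u_i/v_i)$. Clear the denominators of $W$ and replace $F$ by $WF$. The solution and the reduced systems are unchanged up to row scaling, and the encoding length grows polynomially. □

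**Remark 3.1** If Step 0 is omitted, Lemma 3.1 still shows that $S$ shrinks at every iteration. For any real P-matrix, $n$ systems and $O(n^3\log\kappa)$ evaluations therefore suffice. This bound depends only on $A$.

**Remark 3.2** Procedure (a) uses exponentially many arithmetic operations. With procedure (b), the additional work for any P-matrix is polynomial in $n$, $\kappa$ and $\log(\|q\|/\delta)$.

**Remark 3.3** The algorithm of [1] can need all $n$ systems. Let $a_{ii}=1$ and $a_{i+1,i}=-1$, with all other entries zero, and take $\phi=0$ and $\Psi\equiv(-n,1,\dots,1)^T$. Its successive index sets are $\{1\},\{1,2\},\dots,N$.

## 4 Some extensions

We return to the notation $F(x)=Ax+\Psi(x)$. Let $-\infty\le l_i<u_i\le\infty$, and consider the problem of finding $x\in R^n$ with
$$l\le x\le u,\qquad F_i(x)\ge0\ \text{ if }x_i<u_i,\qquad F_i(x)\le0\ \text{ if }x_i>l_i. \tag{4.1}$$
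It contains the upper obstacle and mixed problems of [1], as well as the double obstacle problem.

Let $p_i$ be the inverse of $s\mapsto s+\Psi_i(s)$ followed by the projection onto $[l_i,u_i]$, and take $q=0$ in $G_p$. The argument of Lemma 2.2 shows that (4.1) has the unique solution $x^*=p(z_p)$. A test again costs at most one evaluation.

**Theorem 4.1** *Let $A$ be a P-matrix and let the $\Psi_i$ be continuous and nondecreasing. Then (4.1) can be solved with at most $\lfloor n/2\rfloor+1$ reduced systems. The number of evaluations is bounded in terms of $A$, $l$, $u$ and at most $3n$ values of the functions $\Psi_i$.*

*Proof* Let $x^0$ be the projection of $0$ onto the box, and put $z^0=x^0+\Psi(x^0)$. Then $p(z^0)=x^0$ and $G_p(z^0)=F(x^0)$. We may assume that $R=\kappa\|F(x^0)\|$ is positive. By (2.2),
$$\|x^*-x^0\|\le\|z_p-z^0\|\le R.$$
Apply Lemma 2.3 with $\eta=\min\{R,\min_i(u_i-l_i)/3\}$.

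Suppose both bounds at $i$ are finite. The numbers $l_i+\Psi_i(l_i)$ and $u_i+\Psi_i(u_i)$ differ by at least $3\eta$. If $\tilde z_i$ is at most their midpoint, then $x_i^*<u_i$, and we delete the upper bound. Otherwise $x_i^*>l_i$, and we delete the lower bound. If both bounds at $i$ are infinite, we introduce the lower bound $x_i^0-2R$. None of these changes affects the solution.

Each index now has exactly one finite bound. Where it is an upper bound, change the signs of $x_i$ and $F_i$. This preserves the principal minors, the monotonicity of $\Psi_i$ and the form of the reduced systems. Theorem 3.1 now applies. Only finitely many pairs $(A,q)$ can arise in this reduction, and they are determined by the stated data. □

For $H_+$-matrices, a contact index can be read directly from the solution of a reduced system. Let $v$ satisfy (2.1).

**Algorithm 4.1** Start with $S=N$.

*Step 1:* Solve $F_S(x)=0$ for $x_S$, with the other components at their fixed values.

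*Step 2:* Put $t=\max_{i\in S}\operatorname{dist}(x_i,[l_i,u_i])/v_i$. If $t=0$, return $x$.

*Step 3:* For each $i$ attaining the maximum, fix $x_i$ at the violated bound and delete $i$ from $S$. If $S$ is empty, return $x$. Otherwise return to Step 1.

**Theorem 4.2** *Let $A$ be an $H_+$-matrix and let the $\Psi_i$ be continuous and nondecreasing. Then Algorithm 4.1 solves (4.1) with at most $n$ reduced systems and no additional evaluations. In Step 2, $t$ equals the error $\max_i|x_i-x_i^*|/v_i$.*

*Proof* Assume inductively that $x_i=x_i^*$ for $i\notin S$, and let $\mu$ be the stated error. Since $x^*$ lies in the box, $t\le\mu$.

Suppose that $\mu>0$, and let $k$ attain it. Then $k\in S$. If $x_k^*>x_k$, we have
$$F_k(x^*)=F_k(x^*)-F_k(x)\ge\mu\Big(a_{kk}v_k-\sum_{j\ne k}|a_{kj}|v_j\Big)>0.$$
Hence $x_k^*=l_k$ and $x_k=l_k-\mu v_k$. If $x_k^*<x_k$, the same argument gives $x_k^*=u_k$ and $x_k=u_k+\mu v_k$. In both cases $t=\mu$.

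Every index attaining $t$ therefore also attains $\mu$, so Step 3 fixes it at its correct value. Each execution of that step deletes at least one index. □

## 5 Worst-case examples

We now show that the bound $\lfloor n/2\rfloor+1$ is sharp, using the normalization of Section 2. An algorithm knows $A$ and $q$ and may compute without restriction. It learns about $\psi$ only through evaluations and through reduced systems $A_{SS}y+\psi_S(y)=c$, with $S$ and $c$ of its choice. Call $\psi$ *regular* if each $\psi_i$ is $C^\infty$, has positive derivative, and vanishes at $0$.

**Theorem 5.1** *Let $n\ne2,4$. There are a rational M-matrix $A$ of order $n$ and a rational vector $q$ with the following property. For any finite $K$, a deterministic algorithm that returns the exact solution for every regular $\psi$ with at most $K$ evaluations must solve at least $\lfloor n/2\rfloor+1$ reduced systems for some regular $\psi$.*

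*Proof* We describe an adversary that answers $m=\lfloor n/2\rfloor$ systems, and any finite number of evaluations, without determining the solution.

*The data.* We take an M-matrix whose off-diagonal entries are all negative and which has two generic properties.

(G1) Every square submatrix is nonsingular.

(G2) If $U,D$ are disjoint, $|U|>|D|$, $i\notin D$ and $\emptyset\ne E\subset U$, then $y\mapsto A_{iE}y_E$ is not constant on $\mathcal M(U,D)$.

The set in (G2) is nonempty by (G1). To ensure (G2), choose $U_1\subset U$ with $|D|+1$ elements that meets $E$. Append to $A_{DU_1}$ the row $A_{iU_1}$ with its entries outside $E$ replaced by zeros. It suffices that this square matrix be nonsingular, and its determinant is a nonzero polynomial in the entries of $A$. Thus every nonempty open set of matrices contains a rational matrix satisfying (G1) and (G2).

Let $U_0=\{1,\dots,n-m\}$ and $D_0=N\setminus U_0$. Let $\chi$ be the indicator vector of $U_0$, and put $q=-\chi-A\chi$. Write $Q_i(x)=(x_i,-w_i(x))$. Then $Q_i(\chi)=(1,1)$ on $U_0$ and $Q_i(\chi)=(0,0)$ on $D_0$.

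*Positions.* A *chain* is a finite subset of the plane that can be listed with both coordinates strictly increasing. Every chain lies on the graph of a $C^\infty$ function with positive derivative. For each $i$ the adversary keeps a chain $\mathcal R_i$, consisting of $(0,0)$ and the points of the graph of $\psi_i$ revealed so far. Any regular $\psi$ through these points reproduces all earlier answers.

A *position* is a partition $(U,J,D)$ with $|U|>|D|$, together with a point $x\in\mathcal M(U,D)$ such that:

* $w_J(x)>0$ and $x_U>0$;
* for every $i\in U$, $Q_i(x)\notin\mathcal R_i$ and $\mathcal R_i\cup\{Q_i(x)\}$ is a chain.

An *interpolant* is a regular $\psi$ through all recorded points and the points $Q_i(x)$, $i\in U$. For every interpolant, $x$ is the solution of the problem.

The two conditions persist under small moves of $x$ in $\mathcal M(U,D)$, and this set has positive dimension. Different solutions are thus consistent with the answers, so a correct algorithm cannot stop in a position. If $n$ is odd, $(U_0,\emptyset,D_0)$ and $x=\chi$ form an initial position.

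*Answering an evaluation.* Suppose $\psi_i(s)$ is requested. If $i\in U$, move $x$ slightly so that $x_i\ne s$. This is possible by (G2) with $E=\{i\}$. Answer according to an interpolant and record the point. We are again in a position.

*Answering a system.* Suppose $(S,c)$ is requested and $D\ne\emptyset$. Pick $j\in D$. By (G1) there is a vector $d$ supported on $U\cup\{j\}$ with
$$(Ad)_{D\setminus\{j\}}=0,\qquad (d_j,(Ad)_j)=\begin{cases}(0,1),&j\in S,\\(1,-1),&j\notin S.\end{cases} \tag{5.1}$$
Replace $x$ by $x+\tau d$ with small $\tau>0$. In the first case $w_j(x)=\tau$, and we move $j$ to $J$. In the second case $Q_j(x)=(\tau,\tau)$, and we move $j$ to $U$. This is a new position, in which $j$ belongs to exactly one of $S$ and $U$.

We now arrange that the answer $y$ has $y_i\ne x_i$ for all $i\in S\cap U$. A *pattern* consists of a nonempty set $C\subset S\cap U$ and a recorded point $(s_k,\beta_k)\in\mathcal R_k$ for each $k\in S\setminus C$. It *occurs at* $x$ if the vector $y$ given by $y_C=x_C$ and $y_k=s_k$ satisfies
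$$(A_{SS}y)_i-w_i(x)=c_i\quad(i\in C),\qquad (A_{SS}y)_k+\beta_k=c_k\quad(k\in S\setminus C).$$
If $C\ne U$, the equation for any $i\in C$ prescribes the value of $A_{i,U\setminus C}\,x_{U\setminus C}$. If $C=U$, then $U\subset S$, so $j\in S\setminus U$, and the equation for $j$ prescribes the value of $A_{jU}x_U$. By (G2), each pattern therefore occurs only on a proper affine subset of $\mathcal M(U,D)$. There are finitely many patterns, so after a small move of $x$ none occurs.

Choose an interpolant $\psi$, and let $y$ solve the requested system. If every $y_k$ is the abscissa of an interpolation point for $\psi_k$, then $y_i\ne x_i$ on $S\cap U$, since otherwise a pattern would occur.

In the remaining case, some $y_k$ is not such an abscissa. Add to $\psi_k$ a multiple $\varepsilon$ of a smooth bump that equals $1$ at $y_k$ and vanishes at all these abscissas. By the implicit function theorem, the derivative of $y$ at $\varepsilon=0$ is
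$$-\big(A_{SS}+\psi_S'(y)\big)^{-1}e_k.$$
All its entries are negative, because an irreducible M-matrix has a positive inverse. For small $\varepsilon>0$ we therefore obtain an interpolant with $y_i\ne x_i$ on $S\cap U$.

Return $y$ and record the points $(y_i,\psi_i(y_i))$, $i\in S$. We are again in a position, and $D$ has lost one element. Since $|D_0|=m$, this proves the theorem for odd $n$.

*The start for even $n$.* Let $n=2m$ with $m\ge3$, and fix $j=m+1$. For $(U_0,D_0)$, the two cases of (5.1) have unique solutions $d^-$ and $d^+$, respectively. We choose $A$ so that also
$$d_i^-d_i^+>0\qquad(i\in U_0). \tag{5.2}$$
To see that this is possible, let $B$ be the $m\times m$ matrix with rows
$$3e_1^T+4e_m^T,\qquad e_i^T+e_m^T\quad(2\le i\le m-1),\qquad e_1^T+e_2^T+2e_m^T.$$
It is nonsingular: the kernel of its last $m-1$ rows is spanned by $(1,\dots,1,-1)^T$, on which its first row takes the value $-1$. Let $T$ be the identity with its first column replaced by $(1,-3,\dots,-3,-1)^T$. Then
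$$A^0=\begin{pmatrix}I&0\\-B&T\end{pmatrix}$$
is a unit lower triangular M-matrix, for which
$$d^-_{U_0}=(1,\dots,1,-1)^T,\qquad d^+_{U_0}=(6,1,\dots,1,-4)^T.$$
So (5.2) holds near $A^0$. We take a nearby rational M-matrix with negative off-diagonal entries that satisfies (G1) and (G2).

Before the first system, answer evaluations with $\psi_i(s)=s$ for $i\in D_0$. For $i\in U_0$, answer $s/2$ if $s<1$ and $2s$ if $s>1$. At $s=1$, answer $1/2$ if $d_i^\pm>0$ and $2$ otherwise.

The finitely many recorded points form chains. For $i\in U_0$ we have $Q_i(\chi+\tau d^\pm)=(1+\tau d_i^\pm,\,1+O(\tau))$. By (5.2), for small $\tau>0$ each of the two vectors $\chi+\tau d^\pm$ yields a position once $j$ is moved as above. So the algorithm cannot stop before its first system. When that system is requested, select the vector prescribed by (5.1) and continue as before.

In both cases the algorithm is still in a position after $m$ systems. Every finite sequence of answers is consistent with a regular $\psi$, so it makes at most $K$ evaluations. It must therefore request one more system. □

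## 6 Final remark

With an a priori bounded number of evaluations, finite termination in a linear number of reduced systems extends from M-matrices to all P-matrices. For $n\ne2,4$, the optimal deterministic worst-case number of systems is $\lfloor n/2\rfloor+1$ for both classes. For $n=2,4$ we claim only the upper bound.

These results concern exact computation, and we have made no numerical comparison. Two questions remain open. The first is whether the bound $\lfloor n/2\rfloor+1$ can be achieved with a number of evaluations depending only on $n$. The second is whether randomization lowers the factor $1/2$.
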